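# ALMOST SURE APPROXIMATION OF THE ROBBINS-MONRO AND KIEFER-WOLFOWITZ PROCESSES AT TYPICAL AND EXCEPTIONAL GAINS

Claude

*Autonomous unpublished manuscript*

Consider a one-dimensional Robbins-Monro process with steps $a/n$, $a>\frac12$. Its regression function is Lipschitz, has the sign of $x$, and is smooth near the root $0$, with slope 1 there. Of the noise we assume only that its partial sums are within $O(n^{1/2-\delta})$ of a Brownian motion, $0<\delta<\frac12$. The known method approximates the normalized process by a Gaussian process with almost sure error $O(n^{-\varepsilon})$ for each $\varepsilon<\min(\delta,a-\frac12)$. For a class of regression functions which includes the linear one, we construct stationary noise, with partial sums within 1 of a Brownian motion, for which no Gaussian approximation passes the ceiling $a-\frac12$ at a dense $G_\delta$ set of gains in $(\frac12,1)$. If the regression function is real analytic, however, then for every such noise, however dependent, each $\varepsilon<\delta$ is attained at Lebesgue almost every gain. Corresponding results hold for the Kiefer-Wolfowitz process, for exponents below $\frac13$.

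*AMS subject classifications.* Primary 62L20, 60F15; secondary 28A80.

*Key words and phrases.* Stochastic approximation, dependent noise, almost sure invariance principle, exact coupling, projection theorem.

## 1. Introduction.

The procedures of Robbins and Monro (RM) (1951) and Kiefer and Wolfowitz (KW) (1952) both have the form

$$X_{n+1}=X_n-an^{-1}\big(f_n(X_n)+n^\tau e_n\big),\qquad n=1,2,\dots. \tag{1.1}$$

Here $a$ is the gain and $e_n$ is the noise. For RM, $\tau=0$ and $f_n=f$ is the function whose root is sought. For KW, $\tau=\frac16$ and $f_n$ is a difference quotient of a function with derivative $f$. We take $f(0)=0$ and $f'(0)=1$, and put $\gamma=\frac12-\tau$ and $\mu=a-\gamma>0$.

Kersting (1977) approximated the RM process almost surely by weighted sums of independent variables. Ruppert (1982) extended the method to KW and to dependent noise. His only requirement on the noise in the Brownian approximation is that, for a Brownian motion $B$ and some $\delta>0$,

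$$S(t):=\sum_{k\le t}e_k=B(t)+O(t^{1/2-\delta}). \tag{1.2}$$

His Theorems 4.1 and 4.2 provide a Brownian motion $Z$ and an unspecified $\varepsilon>0$ such that

$$n^\gamma X_n=-a\beta/\mu+a(2\mu)^{-1/2}n^{-\mu}Z(n^{2\mu})+O(n^{-\varepsilon}), \tag{1.3}$$

where $\beta$ is a bias constant.

The best rate in (1.2) is known for independent noise (Komlós, Major and Tusnády, 1976) and for many dependent sequences (Berkes, Liu and Wu, 2014). We ask how much of it survives in (1.3). Summation by parts, carried out with smooth $f$ and $\delta<\gamma$, gives every $\varepsilon<\min(\delta,\mu)$. The ceiling $\mu$ also appears in the proof of the multidimensional approximation of Zhang (2016, Theorem 3.1). Konakov and Mammen (2023) and Haque, Wang, Zhang and Maguluri (2026) study distributional approximations, rather than a coupling of the whole trajectory.

The ceiling has a simple source. When $\mu<\delta$, the error in approximating $X_n$, multiplied by $n^a$, converges to a random constant. This constant may depend on the entire future of $B$, and it is not clear whether another choice of $Z$ can remove it.

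We show that the answer depends on the gain. Let $\delta^*$ and $\varepsilon^*(a)$ be the suprema of the exponents below $\gamma$ that can be attained in (1.2) and (1.3), over all couplings. Under the basic assumptions of Section 2 it is easy to prove that

$$\min(\delta^*,\mu)\le\varepsilon^*(a)\le\delta^*.$$

Our two main results are as follows.

- *The lower value occurs.* If $f'$ is Lipschitz and $0<\inf f'\le\sup f'\le2$, there is stationary noise with $\delta^*=\gamma$ for which $\varepsilon^*(a)=\mu$ on a dense $G_\delta$ subset of $(\gamma,2\gamma)$. This set can contain any prescribed countable set of gains. On it, no Gaussian approximation improves the error $n^{-\mu}$ even by a prescribed factor tending to zero arbitrarily slowly (Theorem 4.3).
- *The upper value is typical.* If $f$ is real analytic, then for every noise satisfying (1.2), $\varepsilon^*(a)=\delta^*$ for Lebesgue almost every $a$ (Theorem 4.2).

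Thus at no single gain can the ceiling be removed under Ruppert's hypotheses, yet for analytic $f$ and any given noise it can be removed at almost all gains. I know of no earlier result of either kind.

The situation recalls Bernoulli convolutions, which are singular at special parameters (Erdős, 1939) and absolutely continuous at almost all parameters in $(\frac12,1)$ (Solomyak, 1995). The transversality used by Solomyak is not available here, because the random constant is an essentially arbitrary analytic function of $a$. We therefore prove a projection theorem for random analytic functions that needs no transversality (Theorem 3.1). Its closest relatives, such as the results of Wolff (2000) and Gan, Guo and Wang (2024), concern families of curves of fixed finite dimension. We need polynomials of growing degree, and give a direct argument. The argument was suggested by the iteration of Pramanik and Seeger (2007) and by the classical iteration for Vinogradov's mean value, as presented by Cook et al. (2024).

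Section 2 lists the assumptions. Section 3 proves the projection theorem and uses it to remove the random constant. Section 4 treats the RM and KW processes and constructs the example.

## 2. Notation and assumptions.

Brownian motions are standard. When one is said to exist, the probability space may be enlarged. Order relations between random variables hold almost surely, with random constants. The letters $C,c$ denote positive constants that may change. For an interval $I$, we write $\operatorname{avg}_I q$, $\operatorname{osc}_I q$ and $\|q\|_I$ for the mean, the oscillation and the supremum norm of $q$ on $I$.

**A1.** $X_1$ is a fixed real number and (1.1) holds with $a>\gamma$. The noise does not depend on $a$. In the RM case, $\tau=0$ and $f_n=f$. In the KW case, $\tau=\frac16$, $c_n=c_0n^{-1/6}$ with $c_0>0$, and

$$f_n(x)=\frac{M(x+c_n)-M(x-c_n)}{2c_n},\qquad M'=f.$$

**A2.** $f$ is Lipschitz, $xf(x)>0$ for $x\ne0$, and $f'(0)=1$. Near 0, $f$ has two continuous derivatives in the RM case and four in the KW case.

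**A3.** Relation (1.2) holds for some $\delta>0$.

We put $\beta=0$ for RM and $\beta=c_0^2f''(0)/6$ for KW. Each main theorem uses one further assumption.

**A4.** $f$ is real analytic on $\mathbb R$.

**A5.** $f'$ is Lipschitz and $0<\inf f'\le\sup f'\le2$.

Let $\delta^*$ be the supremum of the $\delta\in(0,\gamma)$ for which (1.2) holds with some $B$. Let $\varepsilon^*(a)$ be the supremum of the $\varepsilon\in(0,\gamma)$ for which (1.3) holds with some $Z$.

REMARKS. Unit slope and unit variance are normalizations. For RM the restriction to exponents below $\gamma=\frac12$ is natural, since the step function $S(t)$ cannot stay within $O(1)$ of a Brownian motion. For KW we make no claim about attaining exponents above $\frac13$.

We use the following classical facts.

(F1) If $q$ is a polynomial of degree at most $k$ and $J\subset I$ are intervals, then $\|q'\|_I\le2k^2\|q\|_I/|I|$ (Markov) and $\|q\|_I\le(4|I|/|J|)^k\|q\|_J$ (Chebyshev).

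(F2) The Laguerre polynomials satisfy $e^{-y/2}|L_j(y)|\le1$ for $y\ge0$, and $\int_0^\infty e^{-py}L_j(y)\,dy=(p-1)^jp^{-j-1}$ for $\operatorname{Re}p>0$ (Szegő, 1975).

(F3) Two random sequences in a Polish space whose laws agree on the tail $\sigma$-field can be coupled so that almost surely they coincide from some index on (Goldstein, 1979; Thorisson, 2000, Chapter 4).

## 3. General results.

LEMMA 3.1. *Let $q$ be a real polynomial of degree at most $k$, where $k\ge2$, and suppose $\operatorname{osc}_Iq\ge A>0$. Then $|\operatorname{avg}_Ie^{iq}|\le CkA^{-1/k}$, with $C$ absolute.*

PROOF. This is standard, but we need the dependence on $k$. Take $I=[0,1]$ and $u=A^{1/k}$. If the set $\{|q'|\le u\}$ has measure $m>0$, it contains $k$ points at mutual distances at least $m/k$. Lagrange interpolation gives $A\le\|q'\|_I\le ku(k/m)^{k-1}$, so $m\le2k/u$. The complement consists of $O(k)$ intervals on which $q'$ is monotone and $|q'|\ge u$. Integration by parts bounds the integral over each by $4/u$. □

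Call a Borel function $\phi:[0,1]\times\mathbb R\to[-1,1]$ a *test function* if each $\phi(z,\cdot)$ is continuous and has Fourier transform supported in $\{s:1\le|s|\le4\}$. By Bernstein's inequality, $|\partial_y\phi(z,y)|\le4$. In the next two lemmas $l$ is an integer exceeding an absolute constant, and

$$\omega=2^l,\qquad k=\lfloor l^{1/6}\rfloor.$$

The first lemma says that few polynomials correlate with a test function. The point is that the exponent 18 does not depend on the degree.

LEMMA 3.2. *Let $\phi$ be a test function. Let $\mathcal P$ be the set of real polynomials $p$ of degree at most $k$ such that*

$$\|p\|_{[0,1]}\le2\omega,\qquad\Big|\int_0^1\phi(z,p(z))\,dz\Big|\ge l^{-3}.$$

*Then $\mathcal P$ can be split into at most $\omega^{18}$ sets of diameter at most $\omega^{1/4}$ in $\|\cdot\|_{[0,1]}$.*

PROOF. Put $r=2^{\lceil k^{9/8}\rceil}$, $R=r^3$ and $b=r^5$. Fix $\chi>0$ with $\|\chi\|_2=1$, $|\chi'|\le\chi$, and Fourier transform supported in $[-\frac12,\frac12]$. To obtain one, convolve $e^{-|y|}$ with a nonnegative Schwartz function having such a transform, and normalize. Let $\chi_R(y)=R^{-1/2}\chi(y/R)$, and define

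$$v_{I,p}(y)=\operatorname{avg}_{z\in I}\phi(z,p(z)+y),\qquad N_I(p)=\|\chi_Rv_{I,p}\|_2\le1.$$

If $p\in\mathcal P$, then $|v_{[0,1],p}(y)|\ge l^{-3}/2$ for $|y|\le l^{-3}/8$. Hence $N_{[0,1]}(p)\ge cl^{-9/2}R^{-1/2}\ge r^{-2}$.

We attach to each $p\in\mathcal P$ a chain of dyadic intervals $[0,1]=I_0\supset I_1\supset\dots\supset I_m$. Suppose $I_t$ has been chosen.

- If some dyadic $J\subset I_t$ of length $|I_t|/b$ has $N_J(p)>2N_{I_t}(p)$, let $I_{t+1}$ be such a $J$. Call this step a *jump*.
- Otherwise let $I_{t+1}$ be a half of $I_t$ with $N_{I_{t+1}}(p)\ge N_{I_t}(p)$. One exists by the triangle inequality. Call this step a *halving*.

Stop as soon as $|I_m|\le\omega^{-2}$. Then $m\le2l$ and $|I_m|\ge\omega^{-3}$. Since $N_{I_t}(p)$ is nondecreasing and lies in $[r^{-2},1]$, there are at most $2\log_2r$ jumps. A chain is determined by its last interval and the types of its steps, so there are at most $4\omega^5$ chains.

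Fix a chain and a point $z_*\in I_m$. Split the polynomials having this chain into at most $5\omega$ classes, in each of which $p(z_*)$ varies by at most 1. We refine these classes for $t=m,m-1,\dots,0$, so that after stage $t$ any two members $p,\tilde p$ of a class satisfy

$$\operatorname{osc}_{I_t}(p-\tilde p)\le2r,\qquad\text{and hence}\qquad\|p-\tilde p\|_{I_t}\le3r. \tag{3.1}$$

For $t=m$ this already holds, by Markov's inequality. Suppose it holds for $t+1$, and write $I=I_t$.

If the step from $I$ is a jump, then by (F1) each class lies in a ball of radius $3r(4b)^k$ for $\|\cdot\|_I$. The space has dimension $k+1$. By comparison of volumes, the class splits into at most $(C(4b)^k)^{k+1}=\exp(O(k^2\log r))$ classes satisfying (3.1).

If the step is a halving, we claim that 32 subclasses suffice. It is enough to show that a class cannot contain $p_1,\dots,p_{33}$ with $\operatorname{osc}_I(p_i-p_j)>r$ for all $i\ne j$. Suppose it does. Number them so that $N=N_I(p_1)$ is the smallest of the $N_I(p_i)$, and put $q_i=p_i-p_1$. By (F1), $\|q_i\|_I\le3r8^k\le r^2$.

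Let $J(z)$ be the dyadic interval of length $|I|/b$ containing $z$. Define

$$G_z=\chi_Rv_{J(z),p_1},\qquad F_i(y)=\operatorname{avg}_{z\in I}G_z(y+q_i(z)).$$

Since the step is not a jump, $\|G_z\|_2\le2N$. By Markov's inequality, $q_i$ oscillates by at most $2k^2r^{-3}$ on each $J(z)$. Therefore

$$\big|v_{I,p_i}(y)-\operatorname{avg}_{z\in I}v_{J(z),p_1}(y+q_i(z))\big|\le8k^2r^{-3}.$$

Also $|\chi_R(y)-\chi_R(y+q)|\le2r^{-1}\chi_R(y+q)$ when $|q|\le r^2$. As $N\ge r^{-2}$, these bounds give

$$\|\chi_Rv_{I,p_i}-F_i\|_2\le8k^2r^{-3}+4N/r\le N/2,$$

and so $\|F_i\|_2\ge N/2$.

On the other hand, $\hat F_i(s)=\operatorname{avg}_{z\in I}e^{isq_i(z)}\hat G_z(s)$, and $\hat G_z(s)=0$ for $|s|<\frac12$. For $|s|\ge\frac12$, Lemma 3.1 bounds the off-diagonal entries of the Gram matrix of the functions $e^{isq_i}$ by $Ck(r/2)^{-1/k}\le1/33$. That matrix therefore has norm at most 2, and

$$\sum_i|\hat F_i(s)|^2\le2\operatorname{avg}_{z\in I}|\hat G_z(s)|^2.$$

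Plancherel's theorem gives $33N^2/4\le8N^2$, which is false. This proves the claim.

The halvings together multiply the number of classes by at most $32^{2l}=\omega^{10}$. The jumps multiply it by $\exp(O(k^2\log^2r))=\exp(O(k^{17/4}))\le\omega$. The total is at most $4\omega^5\cdot5\omega\cdot\omega^{11}\le\omega^{18}$. By (3.1) with $t=0$, each final class has diameter at most $3r\le\omega^{1/4}$. □

Let $\mathcal H$ be the set of functions holomorphic in $|z|<4$, bounded there by 1, and real on the real axis. Put $\|h\|=\max_{|z|\le1}|h(z)|$. We now combine the short lists of Lemma 3.2, as is done in list recovery of error-correcting codes.

LEMMA 3.3. *Let $\phi$ be a test function. The set of $h\in\mathcal H$ with*

$$\Big|\int_0^1\phi(z,\omega h(z))\,dz\Big|\ge l^{-2} \tag{3.2}$$

*can be split into at most $\exp(Cl^{11/6})$ sets of diameter at most $2\exp(-cl/\log l)$. The constants are absolute.*

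PROOF. Divide $[0,1]$ into $n=\lceil\omega^{2/k}\rceil$ equal intervals. Note that $\log n=O(l^{5/6})$ and $1/n\le l^{-4}$. Say that $h$ *marks* one of these intervals $J$ if $|\operatorname{avg}_J\phi(z,\omega h(z))|\ge l^{-2}/2$.

By Cauchy's estimates, $h$ differs on $J$ by at most $n^{-k}\le\omega^{-2}$ from its Taylor polynomial of degree $k$ at the left endpoint. Rescale $J$ to $[0,1]$ and apply Lemma 3.2 to $\omega$ times this polynomial. The functions marking $J$ fall into at most $\omega^{18}$ classes, each of diameter at most $\omega^{-1/2}$ on $J$.

If (3.2) holds, the marked intervals have total length at least $l^{-2}/2$. We can thus select successively $m=\lceil l^{5/6}\rceil$ of them at mutual distances at least $l^{-4}$. Label $h$ by these intervals and by its class on each. There are at most $(n\omega^{18})^m\le\exp(Cl^{11/6})$ labels.

Suppose $h$ and $\tilde h$ have the same label. Let $F=(h-\tilde h)/2$, and let $E$ be the union of the selected closed intervals. Consider the Green potential

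$$u(z)=\frac1{|E|}\int_E\log\Big|\frac{16-xz}{4(z-x)}\Big|\,dx.$$

It is continuous on $|z|\le4$, harmonic off $E$, zero on $|z|=4$, and at least $\log(15/8)$ on $|z|\le1$. For $z\in E$, the interval containing $z$ contributes at most $(\log n+C)/m=O(1)$, and the others together at most $\log(5l^4)$.

Since $|F|\le\omega^{-1/2}$ on $E$, we have $\log|F|+c(l/\log l)u\le0$ on $E$ for a small absolute $c$. The same function is subharmonic off $E$, with nonpositive upper limits on $|z|=4$. By the maximum principle it is nonpositive throughout the disc. The bound on $\|h-\tilde h\|$ follows. □

THEOREM 3.1. *Let $\nu$ be a finite Borel measure on $\mathcal H$. Suppose there are $C,c>0$ such that*

$$\nu\{h:\|h-h_0\|\le r\}\le C\exp(-c\log^2r)\qquad\text{for all }h_0\in\mathcal H,\ 0<r<1. \tag{3.3}$$

*Then the image of $dz\times\nu$ on $[0,1]\times\mathcal H$ under $(z,h)\mapsto(z,h(z))$ is absolutely continuous in the plane.*

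PROOF. Take an even real Schwartz function $\Phi$ whose Fourier transform is 1 on $[-1,1]$ and 0 outside $[-2,2]$. Put $\Phi_l(y)=2^l\Phi(2^ly)$, $\Psi_l=\Phi_{l+1}-\Phi_l$, and

$$\rho_l(z,y)=\int\Phi_l(y-h(z))\,\nu(dh).$$

The integrable functions $\rho_l$ converge weakly to the image measure. It suffices to show that they converge in $L^1$.

Let $g$ be the sign of $\rho_{l+1}-\rho_l$. Its convolution with $\Psi_l$ in the variable $y$ has the form $\|\Psi_0\|_1\phi(z,\omega y)$, where $\phi$ is a test function. Thus

$$\|\rho_{l+1}-\rho_l\|_1=\|\Psi_0\|_1\int\!\!\int_0^1\phi(z,\omega h(z))\,dz\,\nu(dh).$$

By Lemma 3.3 and (3.3), for large $l$ this is at most

$$Cl^{-2}+C\exp\big(Cl^{11/6}-cl^2/\log^2l\big),$$

which is summable. □

For $\mu>0$ define $W_\mu(t)=\int_1^tx^{\mu-1/2}\,dB(x)$, pathwise by integration by parts.

THEOREM 3.2. *Let $0<\varepsilon<\delta$. Let $\xi$ be a random real analytic function on $(0,\delta)$, depending on $B$ in any way. Then for Lebesgue almost every $\mu\in(0,\varepsilon)$ there is a Brownian motion $Z$ such that*

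$$W_\mu(t)+\xi(\mu)=(2\mu)^{-1/2}Z(t^{2\mu})+O(t^{\mu-\varepsilon}).$$

PROOF. We subtract a small random drift from $B$. Its effect, as a function of $\mu$, has Taylor coefficients near $\varepsilon$ that are too large for $\xi$ to cancel.

Fix $\mu_0\in(0,\varepsilon)$; it suffices to treat $\mu>\mu_0$. For an integer $K>1/(\varepsilon-\mu_0)$, let $D_K$ be the open complex $1/K$-neighborhood of $[\mu_0,\varepsilon]$. Let $\Omega_K$ be the event that the restriction of $\xi$ to this segment extends holomorphically to $D_K$ with modulus at most $K$. These events are measurable by Montel's theorem, and their union has probability one.

Fix $K$, and put $s=1/(8K)$ and $\mu_1=\varepsilon-s$. Let $g_0,g_1,\dots$ be independent, uniform on $[-1,1]$, and independent of $(B,\xi)$. For $x\ge1$ define

$$u(x)=x^{-1/2-\varepsilon}\sum_{j\ge0}\frac{g_j}{(j+1)^2}\,x^{-s}L_j(2s\log x),$$

and let $u=0$ on $[0,1)$. By (F2), $|u(x)|\le2x^{-1/2-\varepsilon}$, and for $\operatorname{Re}\mu<\varepsilon$,

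$$U(\mu):=\int_1^\infty x^{\mu-1/2}u(x)\,dx=\sum_{j\ge0}\frac{g_j}{(j+1)^2}\,\frac{(\mu_1-\mu)^j}{(\mu_1+2s-\mu)^{j+1}}. \tag{3.4}$$

Put $\tilde B(t)=B(t)-\int_0^tu$ and $H=\xi+U$. If $\tilde W_\mu$ is formed from $\tilde B$, then

$$W_\mu(t)+\xi(\mu)=\tilde W_\mu(t)+H(\mu)+O(t^{\mu-\varepsilon}). \tag{3.5}$$

Define an equivalent probability $Q$ by $dQ/dP=\exp(\int u\,dB-\frac12\int u^2)$. Apply the Cameron-Martin theorem conditionally on $(g_j)$. It shows that under $Q$ the sequence $(g_j)$ keeps its law, and $\tilde B$ is a Brownian motion independent of it.

Let $D=D_K\cap\{\operatorname{Re}\mu<\varepsilon\}$. On $\Omega_K$, the function $H$ belongs to the nonrandom class $\mathcal A$ of holomorphic functions on $D$ bounded by $K+2/(\varepsilon-\operatorname{Re}\mu)$. Fix a closed disc $\Delta\subset D$ and $H^0\in\mathcal A$. Suppose $\Omega_K$ occurs and $|H-H^0|\le r$ on $\Delta$, with $r$ small. The three circles theorem, applied along a fixed chain of discs in $D$, gives $|H-H^0|\le Cr^c$ on $|\mu-\mu_1|\le s/2$.

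Use a subscript $j$ for the $j$th Taylor coefficient at $\mu_1$. Cauchy's estimates give $|H_j-H^0_j|\le1$ for $j\le d=\lfloor c\log(1/r)\rfloor$, with a smaller $c$. They also give $|\xi_j|\le K^{j+1}$. Consequently

$$|U_j-H_j^0|\le2K^{j+1},\qquad j=0,\dots,d. \tag{3.6}$$

This is a condition on $(g_j)$ alone. By (3.4), $U_j$ equals $(-1)^j(j+1)^{-2}(4K)^{j+1}g_j$ plus a linear combination of $g_0,\dots,g_{j-1}$. So the probability of (3.6) is at most

$$\prod_{j=0}^d(j+1)^24^{-j}\le C\exp(-c\log^2r). \tag{3.7}$$

By independence, this bound also holds under $Q$ conditionally on $\tilde B$. Its constants do not depend on $H^0$.

Any point of $(\mu_0,\varepsilon)$ is interior to the image of $[0,1]$ under a real affine map that sends $|z|\le4$ into $D$. After this substitution and division by a constant, $H$ lies in $\mathcal H$ on $\Omega_K$. Let $\nu$ be its conditional law under $Q$ given $\tilde B$, restricted to $\Omega_K$. A ball that meets the image of $\mathcal A$ lies in a ball of twice the radius centered in that image. Hence (3.7) gives (3.3), and Theorem 3.1 applies.

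Integrate over $\tilde B$, and cover $(\mu_0,\varepsilon)$ by countably many such intervals. The image of $d\mu\times Q|_{\Omega_K}$ under $(\mu,\tilde B,H(\mu))$ is then absolutely continuous with respect to Lebesgue $\times$ Wiener $\times$ Lebesgue measure. Now disintegrate in $\mu$. For almost every $\mu$, the law of $(\tilde B,H(\mu))$ on $\Omega_K$ is absolutely continuous with respect to Wiener $\times$ Lebesgue measure. This holds under $Q$, and therefore under $P$.

Take a $\mu$ for which this is true for every $K$. At each sample point use the $\tilde B$ and $H$ belonging to the least $K$ for which $\Omega_K$ occurs. The resulting pair still satisfies (3.5). Its law is a countable sum of absolutely continuous measures. It follows that the process

$$v\mapsto(2\mu)^{1/2}\big(\tilde W_\mu(v^{1/(2\mu)})+H(\mu)\big),\qquad v\ge1,$$

has a law absolutely continuous with respect to that of Brownian motion observed on $[1,\infty)$. The Brownian tail $\sigma$-field is trivial, so the two laws agree on it. Apply (F3) to the successive path segments of unit length. We obtain a Brownian motion $Z$ that equals this process for all large $v$, and (3.5) completes the proof. □

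## 4. The one-dimensional RM and KW processes.

Let $\pi_n=\Gamma(n)/\Gamma(n-a)$. This is an entire function of $a$, and

$$\pi_{n+1}(1-a/n)=\pi_n,\qquad\pi_{n+1}=n^a(1+O(n^{-1})),$$

locally uniformly in $a$. Define

$$Y_n=-\pi_{n+1}X_{n+1}/a-\beta n^\mu/\mu,\qquad d_n=Y_n-Y_{n-1}-n^{\mu-1/2}e_n.$$

LEMMA 4.1. *Assume A1 to A3. Outside a single null set, for all $a>\gamma$ and $\theta<\gamma$,*

$$X_n=O(n^{-\theta}),\qquad d_n=O\big(n^{\mu-3/2}|e_n|+n^{\mu-1-\theta}\big). \tag{4.1}$$

*If A4 also holds, then for each $\theta<\gamma$ every real $a_0>\gamma$ has a complex neighborhood, depending on the sample point, in which all $X_n$ are holomorphic in $a$ and (4.1) holds uniformly, with $\operatorname{Re}\mu$ in place of $\mu$.*

PROOF. We may take $\theta\ge\frac16$. Put $T_n=\sum_{k\le n}k^\tau e_k$. By A3, the law of the iterated logarithm and summation by parts, almost surely $T_n=O(n^{1-\theta})$ for all $\theta<\gamma$. Fix such a sample point, and let $V_n=X_n+aT_{n-1}/n$. Then

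$$V_{n+1}=V_n-an^{-1}f_n(X_n)-\frac{aT_n}{n(n+1)}. \tag{4.2}$$

Since $f$ is Lipschitz, $f_n(X_n)=f(V_n)+O(n^{-1/6})$. By the sign condition, for large $n$,

$$|V_{n+1}|\le|V_n|-an^{-1}|f(V_n)|+O(n^{-7/6}).$$

So $|V_n|$ converges and $\sum|f(V_n)|/n<\infty$, which forces $V_n\to0$.

Near zero, $f_n=f+O(n^{-\gamma})$ and $f(x)/x$ is close to 1. Because $a>\gamma$, there are $r_0>0$ and $C$ such that, for large $n$,

$$|V_n|\le r_0\quad\text{implies}\quad|V_{n+1}|\le(1-\gamma/n)|V_n|+Cn^{-1-\theta}. \tag{4.3}$$

Iteration proves the first bound in (4.1). For the second, use

$$\frac{\pi_nX_n-\pi_{n+1}X_{n+1}}a=\frac{\pi_{n+1}}n\big(f_n(X_n)-X_n+n^\tau e_n\big)$$

and the Taylor expansion $f_n(x)=x+\beta n^{-\gamma}+O(|x|^2+n^{-2\gamma})$. The first bound, with exponent $(\gamma+\theta)/2$, controls $X_n^2$. The term in $\beta$ matches the increment of $\beta n^\mu/\mu$ up to $O(n^{\mu-2})$.

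Under A4, $f$ is holomorphic near zero. For a suitable $r_0$, (4.3) then holds for complex $V_n$ and complex $a$ near $a_0$, with uniform constants. Choose $m$ large enough that (4.3) applies for $n\ge m$, that $|V_m(a_0)|<r_0/2$, and that $C\sum_{n\ge m}n^{-1-\theta}<r_0/2$. Shrink the neighborhood until $X_1,\dots,X_m$ are holomorphic and $|V_m|<r_0/2$ in it. By induction, every later $V_n$ is holomorphic there and bounded by $r_0$. The preceding estimates now apply uniformly. □

The definition of $Y_n$ and Lemma 4.1 give

$$n^\gamma X_n=-a\beta/\mu-an^{-\mu}Y_{n-1}+O(n^{-1/2}).$$

Also $Z(n^{2\mu})-Z((n-1)^{2\mu})=O(n^{\mu-1/2}\sqrt{\log n})$. So for $\varepsilon<\gamma$, after a change of sign of $Z$, (1.3) is equivalent to

$$Y_n=(2\mu)^{-1/2}Z(n^{2\mu})+O(n^{\mu-\varepsilon}). \tag{4.4}$$

The processes $(2\mu)^{-1/2}Z(t^{2\mu})$ are exactly the processes $\int_0^tx^{\mu-1/2}\,dB'(x)$ with $B'$ a Brownian motion.

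The first inequality of the next theorem is Ruppert's argument with the exponents recorded.

THEOREM 4.1. *Assume A1 to A3. Then $\min(\delta^*,\mu)\le\varepsilon^*(a)\le\delta^*$ for every $a>\gamma$.*

PROOF. Let (1.2) hold with $\delta<\gamma$, and put $w=S-B$. Then $e_n=O(n^{1/2-\delta})$, so $d_n=O(n^{\mu-1-\delta})$. Summation by parts gives

$$Y_n-W_\mu(n)=Y_0+B(1)+\sum_{k\le n}d_k+n^{\mu-1/2}w(n)-(\mu-\tfrac12)\int_1^nx^{\mu-3/2}w(x)\,dx. \tag{4.5}$$

The right side is $O(n^{\mu-\varepsilon})$ for every $\varepsilon<\min(\delta,\mu)$. This proves the first inequality.

Conversely, suppose $Y_n=\int_0^nx^{\mu-1/2}\,dB'+O(n^{\mu-\varepsilon})$ with $\varepsilon<\gamma$. Then $Y_n-Y_{n-1}=O(n^{\mu-\varepsilon})$. By (4.1), $e_n=O(n^{1/2-\varepsilon})$ and $d_n=O(n^{\mu-1-\varepsilon})$. Summing by parts again,

$$S(n)=\sum_{k\le n}k^{1/2-\mu}(Y_k-Y_{k-1}-d_k)=B'(n)+O(n^{1/2-\varepsilon}).$$

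Hence $\delta^*\ge\varepsilon$. □

THEOREM 4.2. *Assume A1 to A4. Then $\varepsilon^*(a)=\delta^*$ for Lebesgue almost every $a>\gamma$.*

PROOF. Fix rationals $0<\varepsilon<\delta<\delta^*$ and a Brownian motion satisfying (1.2). For $0<\mu<\delta$, (4.5) gives $Y_n=W_\mu(n)+\xi(\mu)+O(n^{\mu-\delta})$, where

$$\xi(\mu)=Y_0+B(1)+\sum_{k\ge1}d_k-(\mu-\tfrac12)\int_1^\infty x^{\mu-3/2}w(x)\,dx.$$

By Lemma 4.1 and (1.2), the series and the integral converge uniformly in a complex neighborhood of each point of $(0,\delta)$. So $\xi$ is almost surely real analytic on $(0,\delta)$.

Theorem 3.2 now gives (4.4), and thus $\varepsilon^*(a)\ge\varepsilon$, for almost every $\mu<\varepsilon$. For $\mu\ge\varepsilon$ the same inequality follows from Theorem 4.1. Let $\varepsilon$ increase to $\delta^*$ through rationals. □

We turn to the example. It uses the fact that $Y_n$ never forgets the first disturbance. Write $\Lambda_{n,a}(x_1,\dots,x_n)$ for the value of $Y_n$ when $e_k=x_k$ for $k\le n$.

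LEMMA 4.2. *Assume A1, A2 and A5, and let $\gamma<a<1$. For every $K$ there is $\kappa(K,a)>0$, independent of $n$, such that $\partial\Lambda_{n,a}/\partial x_1\ge\kappa(K,a)$ whenever $|x_1+\dots+x_k|\le Kk^{3/5}$ for all $k\le n$.*

PROOF. Constants here depend on $K$ and $a$, but not on $n$ or $x$. We have $|T_k|\le Ck^{5/6}$. By (4.2) and A5, for $2\le k\le n$,

$$|V_{k+1}|\le(1-ak^{-1}\inf f')|V_k|+Ck^{-7/6}.$$

Hence $|X_k|\le Ck^{-c}$, and therefore $|f_k'(X_k)-1|\le Ck^{-c}$, for some $c>0$. By the chain rule,

$$\frac{\partial\Lambda_{n,a}}{\partial x_1}=\pi_2\prod_{k=2}^n\frac{k-af_k'(X_k)}{k-a}.$$

Here $\pi_2>0$. Each factor is at least $(2-2a)/(2-a)>0$ and equals $1+O(k^{-1-c})$. So the product is bounded below. □

THEOREM 4.3. *Assume A1, A2 and A5. Let $\psi(n)>0$ tend to zero, and let $E_0\subset(\gamma,1)$ be countable. There are a strictly stationary noise sequence $(e_k)$, which is a factor of an i.i.d. sequence, and a dense $G_\delta$ set $E\subset(\gamma,1)$ containing $E_0$, with the following properties.*

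(i) *For some Brownian motion $B$, $|S(n)-B(n)|\le1$ for every integer $n\ge1$.*

(ii) *If $a\in E$, and $G_1,G_2,\dots$ are any normal random variables, possibly degenerate, on any extension of the probability space, then*

$$\limsup_{n\to\infty}\frac{n^a|X_n-G_n|}{\psi(n)}=\infty\qquad\text{almost surely.}$$

(iii) *$\delta^*=\gamma$, and $\varepsilon^*(a)=\min(\gamma,a-\gamma)$ for every $a\in E$.*

PROOF. Enlarging $\psi$, we may assume $\psi(n)\ge1/\log(n+1)$. Let $(a_j)$ list a countable dense subset of $(\gamma,1)$ containing $E_0$, each point infinitely often. Let $\zeta_k$ be standard normal and $\upsilon_k$ uniform on $[0,1]$, for $k\in\mathbb Z$, all independent.

Starting from $e^{(0)}=\zeta$, we construct

$$e_k^{(j)}=e_k^{(j-1)}+w_k^{(j)}-w_{k-1}^{(j)},\qquad0\le w^{(j)}_k\le h_j,$$

where $h_1=\frac12$ and $h_{j+1}\le h_j/2$. Every $w^{(j)}$ will be a measurable function of $(\zeta,\upsilon)$ that commutes with the shift. The limit $e=\lim e^{(j)}$ is then a stationary factor, and (i) holds with $B(n)=\zeta_1+\dots+\zeta_n$. Stage $j$ forces one $Y_n$ onto a lattice. The device is a time-reversed form of the modulo precoding of Tomlinson (1971).

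Suppose $e^{(j-1)}$ and $h_j$ are given. Choose $K_j$ so that

$$P\Big(1+\sup_{k\ge1}k^{-3/5}|\zeta_1+\dots+\zeta_k|\le K_j\Big)\ge1-1/j. \tag{4.6}$$

Put $\eta_j=\min(1,\kappa(K_j,a_j)h_j)$. Then choose $n_j\ge j$ with $\psi(n_j+1)\le\eta_j/j$. Call $k$ a *marker* if $\upsilon_k<1/(jn_j)$, and let $k^*$ be the first marker greater than $k$.

We define $w^{(j)}_k$ by working downward from $k^*-1$. For $x\in[0,h_j]$, set

$$\tilde w_k=x,\qquad\tilde w_i=w_i^{(j)}\quad(k<i<k^*),\qquad\tilde w_i=0\quad(i\ge k^*).$$

Let $w_k^{(j)}$ be the least $x$ for which

$$\Lambda_{n_j,a_j}\Big(\big(e_i^{(j-1)}+\tilde w_i-\tilde w_{i-1}\big)_{i=k+1}^{k+n_j}\Big)\in\eta_j\mathbb Z. \tag{4.7}$$

If there is no such $x$, let $w_k^{(j)}=0$. This rule is measurable and commutes with the shift.

Consider $k=0$. With probability at least $1-2/j$, the event in (4.6) occurs and there is no marker in $[1,n_j]$. As $x$ runs through $[0,h_j]$, only the first argument in (4.7) changes. The partial sums of the arguments stay within 1 of those of $\zeta$. By Lemma 4.2, the left side of (4.7) covers an interval of length at least $\eta_j$, so a solution exists. In the absence of markers, the arguments at the chosen solution are $e_1^{(j)},\dots,e_{n_j}^{(j)}$. Thus

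$$P\big(\Lambda_{n_j,a_j}(e_1^{(j)},\dots,e^{(j)}_{n_j})\in\eta_j\mathbb Z\big)\ge1-2/j.$$

By continuity we can now choose $h_{j+1}\le h_j/2$ and an open interval $O_j\subset(\gamma,1)$ about $a_j$ with the following property. With probability at least $1-1/j$, moving each argument by at most $2h_{j+1}$ and the gain within $O_j$ changes this value of $\Lambda$ by at most $\eta_j/j$. Since $|e_k-e_k^{(j)}|\le2h_{j+1}$, the final noise satisfies

$$P\big(\operatorname{dist}(Y_{n_j},\eta_j\mathbb Z)\le\eta_j/j\big)\ge1-3/j,\qquad a\in O_j. \tag{4.8}$$

The set $E=\bigcap_m\bigcup_{j\ge m}O_j$ is a dense $G_\delta$ containing $E_0$. Fix $a\in E$, and restrict $j$ to the infinitely many indices with $a\in O_j$. We claim that for any normal variables $G_j'$ and any constant $C$,

$$P(|Y_{n_j}-G_j'|\le C\eta_j/j)\to0. \tag{4.9}$$

Suppose first that $\operatorname{Var}G_j'\ge1$. The density of $G_j'$ is unimodal and at most 1, so its density modulo $\eta_j$ is at most $\eta_j^{-1}+1\le2/\eta_j$. By (4.8), the probability in (4.9) is at most $(4C+7)/j$.

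Along the remaining indices, $G_j'-EG_j'$ is bounded in probability. By (4.4), $n^{-\mu}Y_n$ has a nondegenerate normal limit, so $\sup_yP(|Y_n-y|\le n^{\mu/2})\to0$. This proves (4.9) for those indices also.

Now take $G_j'=-\pi_{n_j+1}G_{n_j+1}/a-\beta n_j^\mu/\mu$. Recall that $\pi_n\sim n^a$ and $\psi(n_j+1)\le\eta_j/j$. A finite upper limit in (ii) would make the event in (4.9) occur for some integer $C$ and all large $j$. That has probability zero, which proves (ii).

Finally, (i) gives $S(t)-B(t)=O(\sqrt{\log t})$, so $\delta^*=\gamma$. Since $\psi(n)\ge1/\log(n+1)$, (ii) excludes (1.3) for every $\varepsilon>\mu$. Theorem 4.1 then gives (iii). □

The choices $f(x)=x$ and $M(x)=x^2/2$ satisfy A2, A4 and A5, as well as Ruppert's conditions on the regression function. Theorems 4.2 and 4.3 therefore apply together.

COROLLARY 4.1. *Fix $X_1$. There is a stationary ergodic noise sequence, whose partial sums stay within 1 of a Brownian motion, such that the recursion*

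$$X_{n+1}=X_n-an^{-1}(X_n+e_n)$$

*has $\varepsilon^*(a)=\frac12$ for almost every $a\in(\frac12,1)$, but $\varepsilon^*(a)=a-\frac12$ on a dense $G_\delta$ subset containing every rational in that interval. The same holds for the KW process with $M(x)=x^2/2$, with the interval $(\frac13,\frac23)$ and the values $\frac13$ and $a-\frac13$.*

REMARK. Theorem 4.2 identifies a supremum of exponents and does not assert that it is attained. I do not know whether analyticity can be replaced by a finite or infinite number of derivatives. The noise of Theorem 4.3 is mixing in the sense of ergodic theory, but it is not claimed to be $\phi$-mixing.
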